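# Completing the Square: A Short Proof of the Error Bound for Differentially Private Mean Embeddings with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bound of Harder, Adamczewski and Park on the expected absolute error of DP-MERF, a private random-feature approximation to the squared maximum mean discrepancy. The proof has two steps. First, the noiseless objective is an average of bounded independent variables, so its variance controls its error. Second, we complete the square along the direction of the privacy noise, after which the cross term between noise and data averages to zero. No concentration inequality, Gaussian integral or special function is needed. The conclusion is also stronger: the Gamma-function term of the original bound can be deleted. With $D$ features, the expected error equals the expected squared norm of the noise up to $O(D^{-1/2})$, uniformly over datasets and privacy levels.

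## 1 Introduction

Differential privacy (DP) limits what a released statistic can reveal about any one record, and the guarantee survives all further processing of that statistic [2]. The DP-MERF algorithm of Harder, Adamczewski and Park [4] uses this property to generate synthetic data. It releases one noisy random-feature mean embedding of a sensitive dataset and then trains a generator to match it.

The training objective stands in for the squared maximum mean discrepancy (MMD) between the real and synthetic samples. The main theorem of [4], Proposition 3.1, states that with $m$ private datapoints, $D$ features and noise parameter $\sigma$, the expected absolute error of this substitution is at most

$$
\frac{4D\sigma^2}{m^2}+\frac{8\sqrt2\,\sigma}{m}\,\frac{\Gamma((D+1)/2)}{\Gamma(D/2)}+8\sqrt{\frac{2\pi}{D}}. \tag{1}
$$

In the original proof, the last term comes from integrating a McDiarmid tail bound, following Sutherland and Schneider [9]. The middle term comes from bounding the absolute value of a cross term by means of the chi distribution. In this work we keep the sign of the cross term, so that it never has to be estimated. We make two contributions.

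**(1) We prove the theorem by a simpler argument, which gives a stronger bound.**

- *Elementary proof:* We use one algebraic identity, the variance of a sample mean, and the symmetry of the noise.
- *No Gamma term:* Under the same hypotheses, eq. 1 holds with its middle term removed and its last term reduced.
- *Exact leading term:* The first term of eq. 1 is also a lower bound on the error.

**(2) The argument carries over to other releases.**

- *Other noise distributions:* Any independent, identically distributed, symmetric noise coordinates of finite variance are allowed.
- *Labeled data:* The proof covers the joint embedding of inputs and labels.

We fix notation in Sec. 2, state the bound in Sec. 3, extend it in Sec. 4, and compare it with earlier arguments in Sec. 5. The complete proof is in Supplementary Sec. A.

## 2 Background

This section defines the two quantities to be compared. The setting is that of [4], and $\|\cdot\|$ is the Euclidean norm.

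### 2.1 Maximum mean discrepancy

Fix samples $x_1,\dots,x_m$ from $P$ and $\tilde x_1,\dots,\tilde x_n$ from $Q$, all in $\mathbb R^d$. For a kernel $k$, the biased estimator of the squared MMD [3] is

$$
\widehat{\mathrm{MMD}}^2=\frac1{m^2}\sum_{i,j=1}^m k(x_i,x_j)+\frac1{n^2}\sum_{i,j=1}^n k(\tilde x_i,\tilde x_j)-\frac2{mn}\sum_{i=1}^m\sum_{j=1}^n k(x_i,\tilde x_j). \tag{2}
$$

### 2.2 Random Fourier features

Random Fourier features [7] apply to kernels of the form $k(x,x')=\mathbb E_{\omega\sim\Lambda}\cos(\omega^\top(x-x'))$, where $\Lambda$ is a probability measure. In terms of the unit vectors $\psi_\omega(x)=(\cos\omega^\top x,\ \sin\omega^\top x)^\top$, this reads

$$
k(x,x')=\mathbb E_{\omega\sim\Lambda}\big[\psi_\omega(x)^\top\psi_\omega(x')\big]. \tag{3}
$$

For even $D\ge2$, draw $\omega_1,\dots,\omega_{D/2}$ independently from $\Lambda$ and concatenate:

$$
\hat\phi(x)=\sqrt{2/D}\,\big(\psi_{\omega_1}(x),\dots,\psi_{\omega_{D/2}}(x)\big)\in\mathbb R^D .
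$$

Up to the order of coordinates, this is the feature map of [4]. The two mean embeddings are $\hat\mu_P=\frac1m\sum_i\hat\phi(x_i)$ and $\hat\mu_Q=\frac1n\sum_j\hat\phi(\tilde x_j)$.

### 2.3 The private objective

Since $\|\hat\phi(x)\|=1$, replacing one private datapoint moves $\hat\mu_P$ by at most $2/m$. The Gaussian mechanism with parameter $\sigma>0$ therefore releases $\hat\mu_P+\xi$, where

$$
\xi\sim\mathcal N\Big(0,\ \frac{4\sigma^2}{m^2}I_D\Big)
$$

is independent of the frequencies. The DP-MERF objective is

$$
\widetilde{\mathrm{MMD}}_{rf}^2=\|\hat\mu_P+\xi-\hat\mu_Q\|^2. \tag{4}
$$

All expectations below are over the frequencies and the noise, with the samples held fixed.

## 3 Error of the vanilla DP-MERF objective

The noise raises the mean of the objective by $\mathbb E\|\xi\|^2=4D\sigma^2/m^2$. This shift accounts for the whole expected absolute error, up to a remainder that is bounded independently of $\sigma$ (see Supplementary Sec. A for the proof).

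**Proposition 3.1.** *For all samples, all even $D\ge2$ and all $\sigma>0$,*

$$
\frac{4D\sigma^2}{m^2}\ \le\ \mathbb E\Big|\widetilde{\mathrm{MMD}}_{rf}^2-\widehat{\mathrm{MMD}}^2\Big|\ \le\ \frac{4D\sigma^2}{m^2}+\frac8D+\sqrt{\frac8D}. \tag{5}
$$

This implies Proposition 3.1 of [4] in full, because the middle term of eq. 1 is positive and

$$
\frac8D+\sqrt{\frac8D}\ \le\ \frac{16}{\sqrt D}\ <\ 8\sqrt{\frac{2\pi}{D}} .
$$

**Remark 1.** The idea of the proof is geometric. Let $a=\hat\mu_P-\hat\mu_Q$, and let $t$ be the component of $a$ in the direction of $\xi$. Adding the noise changes only this component, so

$$
\|a+\xi\|^2-\|a\|^2=(t+\|\xi\|)^2-t^2 .
$$

However large the noise is, it can lower the objective by at most $t^2$. A random direction carries on average a fraction $1/D$ of $\|a\|^2\le4$. Hence the expected absolute change exceeds the expected signed change by at most $2\,\mathbb Et^2\le 8/D$. The remaining term $\sqrt{8/D}$ bounds the standard deviation of $\|a\|^2$.

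**Remark 2.** The bound suggests how many features to use. The sum $4D\sigma^2/m^2+\sqrt{8/D}$ is smallest at $D=\frac12(m/\sigma)^{4/3}$. Rounding up to an even integer gives an expected error of at most $(6+o(1))(\sigma/m)^{2/3}$ as $\sigma/m\to0$. The minimum of eq. 1 over $D$ has the larger order $(\sigma/m)^{1/2}$, since its middle term grows like $\sigma\sqrt D/m$. The exponent $2/3$ can also be obtained by combining [5] and [9] (see Sec. 5).

## 4 Extension of the vanilla bound

The proof uses little about either the noise or the features. We record what it gives for 1) non-Gaussian noise and 2) labeled data. Neither is needed for Proposition 3.1.

### 4.1 The bound for non-Gaussian noise

The following statement is proved in Supplementary Sec. B. It applies, for example, to Laplace and discrete Gaussian noise.

**Proposition 4.1.** *Let $a\in\mathbb R^p$ be a random vector such that $\|a\|^2$ is the average of $D/2$ i.i.d. variables with values in $[0,4]$ and mean $M$. Let $\xi\in\mathbb R^p$ be independent of $a$, with i.i.d. coordinates that are symmetric about zero and have variance $\tau^2<\infty$. Then*

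$$
p\tau^2\ \le\ \mathbb E\big|\|a+\xi\|^2-M\big|\ \le\ p\tau^2+\frac8p+\sqrt{\frac8D}.
$$

### 4.2 The bound for labeled data

For balanced data with one-hot labels $y\in\mathbb R^C$, DP-MERF uses the kernel $k(x,x')\,y^\top y'$ and the features $\hat\phi(x)y^\top\in\mathbb R^{D\times C}$. Each entry of the embedding receives independent Gaussian noise of variance $4\sigma^2/m^2$.

The matrices $\psi_\omega(x)y^\top$ have unit Frobenius norm, and they satisfy eq. 3 for the product kernel under the Frobenius inner product. Supplementary Sec. A.1 therefore applies with these matrices in place of $\psi_\omega(x)$. Proposition 4.1 with $p=DC$ then bounds the expected absolute error by

$$
\frac{4DC\sigma^2}{m^2}+\frac{8}{DC}+\sqrt{\frac8D}.
$$

## 5 Related work

**Random feature approximation of the MMD.** Random Fourier features are due to Rahimi and Recht [7], and Zhao and Meng [10] applied them to the MMD. The term $8\sqrt{2\pi/D}$ is due to Sutherland and Schneider [9, Sec. 3.3] and is still quoted in recent work [6]. Its proof, reproduced in [4], splits the MMD into three mean map kernels, checks bounded differences, applies McDiarmid's inequality and integrates the tail.

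Sutherland and Schneider also note that the root mean squared error is $O(D^{-1/2})$. Choi and Kim [1] write the random-feature MMD as an average over independent frequencies and use this in variance calculations. Our first step combines that representation with Popoviciu's classical bound on the variance of a bounded variable, and we claim no novelty for it.

**Effect of privacy noise on the objective.** The closest earlier result is by Harder, Jalali Asadabadi, Sutherland and Park [5, Proposition A.1]. For fixed $a$ and $\xi\sim\mathcal N(0,\Sigma)$, they show

$$
\mathbb E\big|\|a+\xi\|^2-\|a\|^2\big|\le\operatorname{Tr}\Sigma+2\sqrt{2/\pi}\,\|\Sigma^{1/2}a\|.
$$

The simplest route to eq. 1 that we know from the literature combines this estimate with [9] and a lower bound on the ratio of Gamma functions. For very small noise, their estimate is tighter than our estimate of the same quantity. Stausholm [8] computes related moments for private Euclidean distance sketches.

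Both [4] and [5] estimate $\mathbb E|a^\top\xi|$. However this is done, it leaves a term linear in $\sigma$, which must then be matched to the Gamma term of eq. 1. Our second step removes both tasks. Its ingredients, completing a square and the mean squared length of a random projection, are classical, but we have not seen them used for this bound. Table 1 compares the three arguments.

*Table 1: What each proof of eq. 1 requires.*

| | Original proof [4] | [5] combined with [9] | This paper |
|---|---|---|---|
| Random features | McDiarmid, tail integral | McDiarmid, tail integral | variance of a mean |
| Cross term $a^\top\xi$ | mean of $\chi_D$ | mean of $\chi_1$ | averages to zero |
| Facts about the noise | Gaussian law | Gaussian law | symmetry, variance |
| Gamma ratio | arises as a moment | must be bounded below | not used |
| Excess of the bound over $4D\sigma^2/m^2$ | $O(\sigma\sqrt D/m+D^{-1/2})$ | $O(\sigma/m+D^{-1/2})$ | $O(D^{-1/2})$ |

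## 6 Summary and Discussion

We have derived the DP-MERF error bound from a variance estimate and a completed square. The argument shows that the Gamma-function term is unnecessary, and it determines the expected error to within $8/D+\sqrt{8/D}$ at every privacy level. Like the original theorem, ours concerns samples chosen independently of the features and the noise. A generator trained on the released embedding depends on both, and its analysis calls for uniform bounds such as those studied in [5, 9].

---

# Supplementary Material

## A Derivation of the error bound

We prove Proposition 3.1. Write $M=\widehat{\mathrm{MMD}}^2$ and $a=\hat\mu_P-\hat\mu_Q$, so that the error is $\|a+\xi\|^2-M$.

### A.1 Randomness of the features

Let

$$
g(\omega)=\Big\|\frac1m\sum_{i=1}^m\psi_\omega(x_i)-\frac1n\sum_{j=1}^n\psi_\omega(\tilde x_j)\Big\|^2,
\qquad\text{so that}\qquad
\|a\|^2=\frac2D\sum_{l=1}^{D/2}g(\omega_l).
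$$

Expanding the square and using eq. 3 gives $\mathbb Eg=M$. An average of unit vectors has norm at most $1$, so $0\le g\le4$ and $\operatorname{Var}g\le\mathbb E(g-2)^2\le4$. Since the frequencies are independent,

$$
\mathbb E\|a\|^2=M\le4,\qquad
\mathbb E\big|\|a\|^2-M\big|\le\sqrt{\operatorname{Var}\|a\|^2}\le\sqrt{8/D}. \tag{6}
$$

### A.2 Randomness of the noise

Let $u=\xi/\|\xi\|$ and $t=a^\top u$. The law of the unit vector $u$ is unchanged by sign flips and permutations of its coordinates, so $\mathbb E[uu^\top]=I_D/D$. Since $\xi$ is centered and independent of $a$,

$$
\mathbb E[a^\top\xi]=0,\qquad \mathbb Et^2=\mathbb E\|a\|^2/D\le4/D. \tag{7}
$$

Using $t\|\xi\|=a^\top\xi$, complete the square:

$$
\|a+\xi\|^2-M=(\|\xi\|+t)^2-t^2+\big(\|a\|^2-M\big).
$$

Apply the triangle inequality to these three terms, and expand the first one again:

$$
\big|\|a+\xi\|^2-M\big|\ \le\ \|\xi\|^2+2a^\top\xi+2t^2+\big|\|a\|^2-M\big|. \tag{8}
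$$

By eqs. 6 and 7, the right side has expectation at most $4D\sigma^2/m^2+0+8/D+\sqrt{8/D}$. This is the upper bound in eq. 5. The lower bound holds because $\mathbb E\big[\|a+\xi\|^2-M\big]=\mathbb E\|\xi\|^2=4D\sigma^2/m^2$. $\blacksquare$

## B Derivation of the bound for non-Gaussian noise

We prove Proposition 4.1. The hypothesis on $a$ gives eq. 6 as in Sec. A.1. Put $u=\xi/\|\xi\|$ if $\xi\neq0$ and $u=0$ otherwise, and let $t=a^\top u$. Then $t\|\xi\|=a^\top\xi$ in both cases, so eq. 8 holds.

The law of $u$ is invariant under sign flips and permutations of coordinates. Hence $\mathbb E[uu^\top]=\Pr[\xi\ne0]\,I_p/p$, and $\mathbb Et^2\le4/p$. Also $\mathbb E[a^\top\xi]=0$ and $\mathbb E\|\xi\|^2=p\tau^2$. Taking expectations in eq. 8 gives the upper bound, and $\mathbb E\big[\|a+\xi\|^2-M\big]=p\tau^2$ gives the lower bound. $\blacksquare$
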